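# Additive Approximation of Lot Sizing on Many Identical Machines with Constant Start-up and Running Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bitran and Matsuo approximate the capacitated lot size problem by producing in whole batches. Their error does not depend on set-up costs, but their algorithms take time polynomial in the number $m$ of batches that fit in a period. We ask what error can be guaranteed in time polynomial in $\log m$. We consider $m$ identical machines with constant start-up and running costs, linear holding costs, and no backorders or storage limit. Let $T$ be the number of periods and $H$ the largest cost of holding one batch for one period. We give a polynomial algorithm whose error is at most $HT/4$ for production in whole batches, and at most $5HT/4$ for continuous production. We also prove that, for some constant $\kappa>0$, no polynomial algorithm guarantees error $\kappa HT$ unless P = NP. One batch of inventory per period is therefore the best attainable guarantee, up to a constant factor.

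Key words: lot sizing, start-up costs, parallel machines, additive error, hardness of approximation.

## 1. Introduction

Consider one product made on $m$ identical machines:

$$
\begin{aligned}
\text{(P)}\qquad v_P=\min\ &\sum_{t=1}^T\big[e\,(y_t-y_{t-1})^+ +\rho\,y_t+h_tI_t\big]\\
\text{s.t. }\ &I_{t-1}+X_t-I_t=d_t,\quad I_t\ge 0, && t=1,\dots,T,\\
&0\le X_t\le Ky_t,\quad y_t\in\{0,1,\dots,m\}, && t=1,\dots,T,\\
&I_0=y_0=0,
\end{aligned}
$$

where:

- $X_t$, $I_t$ and $d_t$ are production, closing inventory and demand in period $t$;
- $y_t$ is the number of machines that are on, each with a capacity of one batch of $K$ units;
- $e$ is the cost of starting a machine, and $\rho$ the cost of keeping it on for a period;
- $h_t$ is the unit holding cost. We put $H=K\max_t h_t$.

This is the model of Bitran and Matsuo [4], with their cost form (F4), for identical machines and no variable production cost. Requiring each $X_t$ to be a multiple of $K$ gives their restricted production policy problem (RPP). Requiring $X_t=Ky_t$ gives the model of Lasdon and Terjung [11], which we call (LT).

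It is shown in [4] that $v_{RPP}\le v_P+K\sum_t h_t$, however large $e$ and $\rho$ are. Problem (RPP) is then solved in time polynomial in $m$ and $T$. With identical machines, however, $m$ occupies only $\log m$ bits of the input. Since an error of one batch per period has already been accepted, it is natural to ask whether that allowance also buys a polynomial algorithm, and whether a much smaller allowance would do. We prove the following.

1. A polynomial algorithm solves (RPP) and (LT) within $HT/4$, and (P) within $5HT/4$ (Proposition 5.1 and Corollary 5.1).
2. There is a constant $\kappa>0$ such that, unless P = NP, none of the three problems can be solved within $\kappa HT$ in polynomial time, even if $h_t$ is constant (Proposition 6.3).
3. If $e$ may vary with $t$, all three problems are NP-hard with $H=0$ (Proposition 6.4). The first result therefore needs its assumption on $e$.

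The linear relaxation cannot certify such an error. With $K=m=1$ and demands $(0,1)$, it starts half a machine and saves $(e-h_1)/2$.

### Approximation Problems

We use two auxiliary problems. The *free switching* problem (FS) is a relaxation. Machines may be switched at any instant, and their number must be an integer only when it is close to an average demand rate. The *restricted level* problem (RL) is a restriction, based on polynomially many machine counts that are computed by linear programming. We prove

$$v_{FS}\le v_{RPP}\le v_{RL}\le v_{FS}+HT/4 .$$

Section 2 reviews earlier work. Section 3 relates (FS) to linear programs, Section 4 bounds the error, and Section 5 gives the algorithm. Section 6 contains the hardness results.

Throughout, the data are non-negative rationals in binary, the instance is feasible, and units are chosen so that $K=1$. Write $Y_t=X_1+\dots+X_t$ and $D_t=\lceil d_1+\dots+d_t\rceil$. For integer production, feasibility means $Y_t\ge D_t$, and replacing $I_t$ by $Y_t-D_t$ changes the cost by a constant. This is the rounding of demands in [4]. We make this replacement in (RPP) and (LT). In (RPP) we may also assume $Y_T=D_T$, by replacing $Y_t$ with $\min(Y_t,D_T)$.

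## 2. Brief Review of the Literature

**(i) Identical machines with inventory.** Model (LT) goes back to [11]. Salomon et al. [13] classify the complexity of related discrete lot size problems. Eppen and Martin [6] give an extended formulation, and valid inequalities are developed in [14] and [8]. The dynamic programs and the exact extended formulation for this model grow polynomially with $m$. We know of no published algorithm that is polynomial in $\log m$ and has an error independent of $e$, and of no published inapproximability bound.

**(ii) Models with one coupling between periods.** Without inventory, Albers and Quedenfeld [1] optimize integer machine counts with start-up costs in $O(T\log m)$ time. Without start-up costs, van Hoesel and Wagelmans [15] give fully polynomial schemes with relative error for capacitated lot sizing.

**(iii) Techniques.** Decomposition at times of zero inventory is classical [7], as is rounding with one common random threshold [3]. Lagarias [10] and Eisenbrand and Rothvoß [5] encode hard problems in the residues of one large integer. Cutting a circle at random is taken from [9].

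**Table 2.1: Guarantees for $m$ identical machines**

| Source | Problem | Error | Time |
|---|---|---|---|
| Schrage, as reported in [4] | (LT) | $0$ | $O(m^3T^2)$ |
| Bitran and Matsuo [4] | (RPP); (P) | $0$; $HT$ | $O(m^4T^2)$ |
| Section 5 | (RPP), (LT); (P) | $HT/4$; $5HT/4$ | polynomial in the input length |
| Section 6 | all three | $\kappa HT$ | not polynomial unless P = NP |

## 3. Relation Between (FS) and Linear Programming

Period $t$ is the time interval $(t-1,t]$, and integer times are called *nodes*. Put
$$V(z_0,\dots,z_k)=\sum_{j=1}^k(z_j-z_{j-1})^+ .$$
Deleting an interior term does not increase $V$. Inserting a term whose value lies between those of its neighbours does not change $V$.

**Levels.** Let $\sigma_{st}=(D_t-D_s)/(t-s)$ for $0\le s<t\le T$. An integer in $[0,m]$ is *special* if it equals $0$ or $m$, or lies within $4T+1$ of some $\sigma_{st}$. There are $O(T^3)$ special integers. A real number is *free* if it lies strictly between two consecutive special integers that differ by at least two. A number is *admissible* if it is special or free.

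The free numbers form an open set. The admissible numbers form a closed set that contains every integer in $[0,m]$. A free number is within $1$ of a non-special integer, so

$$|z-\sigma_{st}|>4T\quad\text{for every free } z \text{ and all } s<t. \tag{3.1}$$

**Pieces.** Given nodes $s<t$, levels $a,b\in[0,m]$ and a real $w$, define the lines
$$\ell(\tau)=D_s-w+a(\tau-s),\qquad \ell'(\tau)=D_t-b(t-\tau).$$
Let $C=\max(\ell,\ell')$ if $a\le b$, and $C=\min(\ell,\ell')$ if $a>b$. We call $(s,t,a,b,w)$ a *piece* if

$$C(s)\le D_s,\qquad C(\tau)\ge D_\tau\ \text{ at nodes } s<\tau<t,\qquad C(t)=D_t. \tag{3.2}$$

Starting from $Y_s=D_s$, a piece prescribes $y_\tau=C(\tau)-C(\tau-1)$ and $Y_\tau=C(\tau)$ for $s<\tau\le t$. It uses $a$ machines and then $b$ machines, with at most one intermediate period. Capacity can be idle only in period $s+1$. Its running and holding cost is

$$G=\rho\,[D_t-C(s)]+\sum_{s<\tau<t}h_\tau\,[C(\tau)-D_\tau].$$

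A *chain* is a sequence of pieces joining node $0$ to node $T$. If its levels are $a_1,b_1,\dots,a_k,b_k$, its cost is defined as
$$eV(0,a_1,b_1,\dots,a_k,b_k)+\sum G .$$
The plan prescribed by a chain costs at most this much.

**The relaxation.** A solution of (FS) consists of:

- a step function $z(\cdot)$ on $(0,T]$, given by $3T$ admissible levels $z_1,\dots,z_{3T}$ and their switching times, with empty steps allowed;
- production quantities $0\le X_t\le y_t:=\int_{t-1}^t z$, with $Y_t\ge D_t$ and $Y_T=D_T$.

Its cost is $eV(0,z_1,\dots,z_{3T})+\rho\sum y_t+\sum h_t(Y_t-D_t)$. Shorter lists of levels are padded by repetition. Clearly $v_{FS}\le v_{RPP}$. The *key* of a solution is the vector
$$(\text{cost},\,Y_1,\dots,Y_T,\,y_1,\dots,y_T),$$
ordered lexicographically.

**Proposition 3.1:** Problem (FS) has a solution of minimum key that is a chain with admissible levels. Each of its pieces satisfies $C(s)=\ell(s)$ and the following.

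(a) If $a>b$, then both levels are special.

(b) If $a$ is free, then $y_{s+1}=a$. If $b$ is free, then $y_t=b$.

**Proof:** The solutions form a compact set. Among those of minimum key, choose one that minimizes $J=\int_0^T(T-\tau)z(\tau)\,d\tau$. Delete empty steps and merge equal adjacent levels. Let $s<t$ be consecutive nodes at which $Y=D$.

No capacity is idle in periods $s+2,\dots,t$. If such a period exists, then $X_{s+1}>0$. Moving a little production from period $s+1$ to an idle period would reduce the key.

Suppose we could lower $z$ on a short interval in $(s,t)$ and raise it on a later one, by the same small area, without increasing $V$. We take each interval inside one period.

- If the two periods coincide, the key does not increase and $J$ decreases.
- If they differ, the earlier period has positive production. Moving the same amount of production to the later period lowers $Y$ at nodes of positive inventory, and so reduces the key.

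Hence no such exchange exists.

Any two jumps of $z$ in $(s,t)$ could be shifted to give such an exchange. So $z$ has at most one jump there, from a level $a$ to a level $b$. Put $a=b$ if there is none. In particular, $z$ has at most $2T$ steps.

If $a>b$ and some admissible level lay strictly between them, inserting that level around the jump would also give an exchange. Since the free numbers form an open set, (a) follows.

The function $D_t-\int_\tau^t z$ now has the form $C$ of a piece, with $C(s)=\ell(s)$. Conditions (3.2) hold because capacity is idle only in period $s+1$.

Finally, if $a<b$, replace $a$ by the largest admissible number not exceeding $y_{s+1}$. Replace $b$ by the smallest admissible number not below $y_t$. A level changes only if the jump lies inside the first or last period. The switching time can then be adjusted so that every $y_\tau$ is preserved. The new levels are in order and lie in $[a,b]$, so $V$ does not increase. The key is still minimal, and (b) holds by the openness of the free set. ∎

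For nodes $s\le p<q\le t$ and special integers $z,z'$, consider the linear program

$$
\begin{aligned}
\text{(LP)}\qquad \min\ & eV(z,y_{p+1},\dots,y_q,z')+\sum_{s<\tau\le t}\big[\rho y_\tau+h_\tau(Y_\tau-D_\tau)\big]\\
\text{s.t. }\ &0\le Y_\tau-Y_{\tau-1}\le y_\tau\le m,\quad Y_\tau\ge D_\tau\qquad (s<\tau\le t),\\
&Y_s=D_s,\quad Y_t=D_t,\\
&y_\tau=z\ \ (s<\tau\le p),\qquad y_\tau=z'\ \ (q<\tau\le t).
\end{aligned}
$$

Its *canonical solution* is the unique feasible point with lexicographically smallest $(\text{cost},Y,y)$.

**Proposition 3.2:** Every free level of the chain in Proposition 3.1 equals some $y_\tau$ in the canonical solution of one of the programs (LP).

**Proof:** In the list $0,a_1,b_1,\dots,a_k,b_k,0$, take a maximal run of free entries. Let $z$ and $z'$ be the special entries just before and after it. The run occupies a time interval $(\tau_-,\tau_+)$. Put $p=\lfloor\tau_-\rfloor$ and $q=\lceil\tau_+\rceil$. Let $s$ be the start of the piece containing the run's first entry, and $t$ the end of the piece containing its last entry.

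The restriction of the chain to $(s,t]$ is feasible in the corresponding (LP). By Proposition 3.1, each period $\tau$ in $(p,q]$ is of one of two kinds.

- It is *steady*: the level is constant and free throughout the period.
- It is *transitional*: $y_\tau$ lies strictly between its two neighbours in the list $z,y_{p+1},\dots,y_q,z'$. Each neighbour is an end of this list or belongs to a steady period.

Every entry of the run occurs in a steady period. Therefore the chain and (LP) charge the same start-up cost between $z$ and $z'$.

Suppose the restriction is not the canonical solution. Move it a small fraction of the way towards that solution. By convexity, this strictly reduces $(\text{cost},Y,y)$ in lexicographic order. Steady values remain free, and transitional values remain strictly between their neighbours.

Realize the new values by a step function. In a steady period, use the new value throughout. In a transitional period, switch from the left neighbour's value to the right neighbour's value at the instant that gives the required integral. Keep the rest of the chain.

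This uses at most $3T$ levels, all admissible, and its start-up cost between $z$ and $z'$ is that of (LP). We have obtained a solution of (FS) with a smaller key, which is a contradiction. The restriction is therefore canonical, and the claim follows from (b). ∎

## 4. Error Bound for the Restricted Level Problem

Let $Z$ consist of the special integers and of all numbers $\lfloor y_\tau\rfloor$ and $\lceil y_\tau\rceil$ taken from canonical solutions of feasible programs (LP). Problem (RL) asks for a cheapest chain with all levels in $Z$.

**Proposition 4.1:** $v_{RL}\le v_{FS}+HT/4$.

**Proof:** Take the chain of Proposition 3.1. Draw one $\theta$ uniformly from $[0,1)$, and write $\hat x=\lfloor x+\theta\rfloor$. Replace each level $z$ by $\hat z$, which belongs to $Z$ by Proposition 3.2.

This rounding is monotone and unbiased, so it preserves the expected start-up cost. If $f$ is the fractional part of $x$, then

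$$\mathbb E(\hat x-x)^+=\mathbb E(x-\hat x)^+=f(1-f)\le \tfrac14. \tag{4.1}$$

It remains to turn each piece $(s,t,a,b,w)$ into a piece with levels $\hat a,\hat b$, while raising $G$ by at most $H(t-s)/4$ in expectation. A piece with two special levels is left unchanged. In any other piece, $a\le b$ and at least one level is free.

*Case 1: $b-a<3T$.* Replace every $y_\tau$ in the piece by $\hat y_\tau$, and define $\hat C(\tau)=D_t-\sum_{\tau<r\le t}\hat y_r$. The rounded values still run from $\hat a$ to $\hat b$ with at most one intermediate period. Hence $\hat C$ has the required two-line form.

For a node $\tau<t$, we have
$$C(\tau)-D_\tau=(t-\tau)(\sigma_{\tau t}-\bar y),$$
where $\bar y\in[a,b]$ is the average of $y_{\tau+1},\dots,y_t$. By (3.1), $|\sigma_{\tau t}-\bar y|>T$. Rounding changes $\bar y$ by less than $1$, so (3.2) is preserved. Since $\mathbb E\hat C=C$, the expected value of $G$ is unchanged.

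*Case 2: $b-a\ge 3T$.* Let $N$ be the set of nodes of $[s,t]$ at which $\ell'-\ell<T$. It contains $s$ and has the form $\{s,\dots,r\}$. Choose $p\in N$ to minimize $|\ell(p)-D_p|$. With $\alpha=\hat a-a$ and $\beta=\hat b-b$, rotate the two lines:
$$\hat\ell(\tau)=\ell(\tau)+\alpha(\tau-p),\qquad \hat\ell'(\tau)=\ell'(\tau)-\beta(t-\tau).$$
Put $\hat C=\max(\hat\ell,\hat\ell')$. The difference $\ell'-\ell$ changes by
$$\xi(\tau)=-\beta(t-\tau)-\alpha(\tau-p).$$

At nodes $\tau>r$ we have $|\xi|\le T\le\ell'-\ell$. At nodes $\tau<r$ we have $|\xi|\le2T<\ell-\ell'$. Thus the same line attains the maximum before and after rotation, except possibly at $r$.

We next check (3.2). The sign of $\ell'(\tau)-D_\tau=(t-\tau)(\sigma_{\tau t}-b)$ is preserved, either because $\beta=0$ or by (3.1). The sign of $\ell(\tau)-D_\tau$ is preserved on $N$. This is clear if $a$ is special or $\tau=p$. Otherwise (3.1) and the choice of $p$ give
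$$2|\ell(\tau)-D_\tau|\ \ge\ \big|(\ell(\tau)-D_\tau)-(\ell(p)-D_p)\big|\ >\ 4T|\tau-p|,$$
so the rotation is too small to change the sign. Consequently $C-D$ keeps its sign at every node, and (3.2) holds for $\hat C$.

For $\tau\ne r$ we have $\mathbb E\hat C(\tau)=C(\tau)$. At $r$, convexity of the maximum and (4.1) give
$$0\le \mathbb E\hat C(r)-C(r)\le \mathbb E\,\xi(r)^+\le \frac{(t-r)+(r-p)}4\le\frac{t-s}{4}.$$
The coefficient of $C(r)$ in $G$ is $-\rho$, $h_r$ or $0$, so it is at most $H$. This proves the bound for the piece.

Summing over the pieces, the expected cost of the new chain is at most $v_{FS}+HT/4$. Some value of $\theta$ attains this bound. ∎

## 5. An Algorithm to Solve (RL)

*Step 0.* List the special integers.

*Step 1.* Find the canonical solution of every feasible program (LP), and form $Z$.

*Step 2.* For all $s<t$ and $a,b\in Z$, find the least cost $G(s,t,a,b)$ of a piece with these data, if one exists.

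*Step 3.* Build a network with vertices $(t,z)$, where $0\le t\le T$ and $z\in Z$. For each piece found in Step 2 and each $z\in Z$, add an arc from $(s,z)$ to $(t,b)$ of length $eV(z,a,b)+G(s,t,a,b)$. Return the plan prescribed by a shortest path from $(0,0)$ to a vertex $(T,z)$.

**Proposition 5.1:** The algorithm runs in time polynomial in the input length. It returns a feasible solution of (RPP) of cost at most $v_{RPP}+HT/4$.

**Proof:** There are $O(T^{10})$ programs (LP). Each canonical solution is found by at most $2T+1$ successive linear optimizations over faces of one polyhedron. So Step 1 is polynomial, and $|Z|=O(T^{11})$.

In Step 2, the values of $w$ satisfying (3.2) form a closed interval. At each finite end, $\ell(\tau)=D_\tau$ for some node $\tau$. On this interval, $G$ is non-negative and piecewise linear, with breakpoints only where $\ell(\tau)=\ell'(\tau)$ at a node. It therefore suffices to test the $O(T)$ solutions $w$ of these equations. All of them are integers.

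Step 3 thus solves (RL), and the resulting $y_t$ and $X_t$ are integers. The cost bound follows from Proposition 4.1 and $v_{FS}\le v_{RPP}$. ∎

**Corollary 5.1:** In polynomial time, (LT) can be solved within $HT/4$, and (P) within $\sum_t h_t+HT/4\le 5HT/4$.

**Proof:** For (P), use the bound $v_{RPP}\le v_P+\sum_t h_t$ of [4]. It follows by rounding up cumulative production, since
$$\lceil Y_t\rceil-\lceil Y_{t-1}\rceil\le\lceil X_t\rceil\le y_t .$$

Problem (LT) has an optimal solution with $\sum y_t=D_T$, because any surplus can be removed from the last productive period without raising the cost. All such solutions have the same running cost. Apply the algorithm with $\rho$ replaced by a number larger than $emT+HmT^2+HT$. By Proposition 5.1, its output must also have $\sum y_t=D_T$, and hence $X_t=y_t$. Its start-up and holding costs exceed those of an optimal solution of (LT) by at most $HT/4$. ∎

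## 6. A Lower Bound on the Error

We use one external result [2, 12]: there is a constant $\gamma\in(0,1)$ such that estimating the maximum cut of a graph within $\gamma|E|$ is NP-hard, where $E$ is the edge set.

We may assume that the graph is large. We may also assume that it is connected, because identifying one vertex from each component preserves the maximum cut. Let $\mu$ be the least number of edges left uncut. Take a walk $u_1,\dots,u_n$ that traverses every edge exactly twice, so $n=2|E|+1$.

By the prime number theorem, $(2n^6,4n^6]$ contains at least $n^5$ primes. Divide it into $n^4$ equal intervals. One of them, say $(L,L+2n^2]$ with $L$ even, contains at least $n$ primes. Assign a distinct prime $\pi_u$ from this interval to each vertex $u$. Define

$$L_0=L_{n+1}=2L,\qquad L_i=\pi_{u_i}\ \ (1\le i\le n),\qquad B=\prod_u\pi_u,$$

$$c_0=1,\qquad t_i=c_i+L_i,\qquad c_{i+1}=t_i+L_{i+1}\quad(0\le i\le n).$$

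The instance of (LT) has
$$T=c_{n+1},\qquad h_t=1,\qquad \rho=0,\qquad e=2L^2,\qquad m=(n+3)B .$$
Its only non-zero demands are $d_1=m$ and
$$d_{c_{i+1}}=L_i(i+1)B+L_{i+1}(i+2)B+L/2\qquad(0\le i\le n).$$
It can be constructed in polynomial time, and $T\le 7|E|L$.

Define $g(\tau)=\frac12(\tau-t_i)^2$ for $c_i\le\tau\le c_{i+1}$. The definitions agree at common endpoints. Moreover, $0\le g\le e$ and $g(1)=g(T)=e$. For a feasible plan, put $y_{T+1}=0$ and $k_\tau=y_{\tau+1}-y_\tau$, and write $k^-=(-k)^+$.

**Proposition 6.1:** The cost of a feasible plan differs by a constant from

$$\Pi=\sum_{\tau=1}^T\big[g(\tau)k_\tau^+ +(e-g(\tau))k_\tau^-\big]+\sum_{i=1}^n2L_iI_{c_i}+(2L+\tfrac12)I_T .$$

**Proof:** Feasibility forces $y_1=Y_1=m$. The second difference of $g$ equals $1-2L_i$ at $c_i$ for $1\le i\le n$, and equals $1$ at the other nodes between $2$ and $T-1$. Also $g(T-1)-g(T)=\frac12-2L$. Summing by parts twice gives
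$$\sum_\tau g(\tau)k_\tau=\text{const}+\sum_\tau Y_\tau-\sum_{i=1}^n2L_iY_{c_i}-(2L+\tfrac12)Y_T .$$
Substitute this expression for $\sum Y_\tau$ into the cost, and use $\sum k_\tau^+=\sum k_\tau^--m$. ∎

All terms of $\Pi$ are non-negative. They favour plans that keep a constant number of machines on around each $c_i$. The residues modulo the primes then determine how well the demands can be matched.

**Proposition 6.2:** Every feasible plan has $\Pi\ge L(\mu-1)/2$. Some feasible plan has $\Pi\le L(\mu+3)/2$, ends with $I_T=0$, and shuts machines down only at nodes $1$ and $T$.

**Proof:** Let $\|x\|$ denote the distance from $x$ to the nearest integer. For integers $x_i$, define
$$\delta_i=L/2-L_ix_i-L_{i+1}x_{i+1},\qquad \omega_i=(-1)^iL_ix_i .$$
Then
$$\omega_{i+1}-\omega_i=(-1)^i(\delta_i-L/2). \tag{6.1}$$

Suppose that a number $\omega$ satisfies $|\omega-\omega_i|\le4nL$ for $1\le i\le n$. Give vertex $u$ the phase $\phi_u=\omega/\pi_u$ modulo $1$. Since $L_i$ divides $\omega_i$, we have $\phi_{u_i}\equiv(\omega-\omega_i)/L_i$. The latter number differs from $(\omega-\omega_i)/L$ by at most $8n^3/L\le4n^{-3}$. Hence (6.1) gives

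$$\Big|\ \|\delta_i/L\|-\|\phi_{u_i}-\phi_{u_{i+1}}-\tfrac12\|\ \Big|\le 8n^{-3}\qquad(1\le i<n). \tag{6.2}$$

*Lower bound.* We may assume $\Pi\le nL$. On $[c_1,c_n]$ we have $e-g\ge L^2$, so no machine is shut down there. Also $g(c_i)\ge L^2/2$, so $k_{c_i}=0$ for $1\le i\le n$. Write $y_{c_i}=(i+1)B+x_i$.

For $1\le i<n$, production between $c_i$ and $c_{i+1}$ equals
$$L_iy_{c_i}+L_{i+1}y_{c_{i+1}}+\sum_{c_i<\tau<c_{i+1}}k_\tau(t_i-\tau).$$
The inventory balance therefore gives
$$\delta_i=I_{c_i}-I_{c_{i+1}}+\sum_{c_i<\tau<c_{i+1}}k_\tau(t_i-\tau).$$
Since $|t_i-\tau|\le2g(\tau)$ at these nodes, we obtain $\sum_{i=1}^{n-1}|\delta_i|\le2\Pi\le2nL$. By (6.1), we may apply (6.2) with $\omega=\omega_1$.

Cut the circle of phases into two halves at a uniformly random point. An edge $uu'$ is left uncut with probability $2\|\phi_u-\phi_{u'}-\frac12\|$. As the walk uses every edge twice,
$$\sum_{i=1}^{n-1}\|\phi_{u_i}-\phi_{u_{i+1}}-\tfrac12\|\ge\mu .$$
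It follows that
$$2\Pi\ge L\sum_{i=1}^{n-1}\|\delta_i/L\|\ge L(\mu-8n^{-2})\ge L(\mu-1).$$

*Upper bound.* Take a maximum cut. By the Chinese remainder theorem, choose $\omega\in[0,B)$ that is congruent modulo $\pi_u$ to $0$ on one side of the cut and to $(\pi_u-1)/2$ on the other. Each phase is then within $1/(2L)$ of $0$ or $\frac12$, according to its side.

Choose $x_1$ with $|\omega_1-\omega|\le L$. Successively choose $x_{i+1}$ so that $|\delta_i|\le L_{i+1}/2$, for $i=1,\dots,n$. Finally choose $x_0$ so that $|\delta_0|\le L$. By (6.1), every $\omega_i$ is within $4nL$ of $\omega$. In particular, $|x_i|\le B/4$.

For $1\le i<n$ we have $|\delta_i|\le L/2+n^2$, and so $|\delta_i|\le L\|\delta_i/L\|+2n^2$. The two end terms are each at most $L$. For large $n$, (6.2) yields
$$\sum_{i=0}^n|\delta_i|\le L\mu+n+8L/n^2+2n^3+2L\le L(\mu+3).$$

Put $z_i=(i+1)B+x_i\in[0,m]$. Run $m$ machines in period $1$. For each $i=0,\dots,n$, run $z_i$ machines on $(c_i,t_i]$ and $z_{i+1}$ machines on $(t_i,c_{i+1}]$. Production in this block falls short of its demand by $\delta_i$.

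The number of machines started at $t_i$ is $z_{i+1}-z_i\ge B/2\ge|\delta_i|$. If $\delta_i>0$, advance $\delta_i$ of these start-ups by one period. If $\delta_i<0$, postpone $-\delta_i$ of them by one period.

The plan is now feasible and has zero inventory at every $c_i$. Its only shut-downs are at nodes $1$ and $T$, where $e-g=0$. Since $g(t_i)=0$ and $g(t_i\pm1)=\frac12$, it has $\Pi=\frac12\sum_i|\delta_i|$. ∎

**Proposition 6.3:** Let $\kappa=\gamma/15$. Unless P = NP, no polynomial algorithm solves (LT), (RPP) or (P) within $\kappa HT$. This holds even when holding costs are constant and demands are multiples of $K$.

**Proof:** Here $H=1$. By Propositions 6.1 and 6.2, a plan within $\kappa T$ of the optimum of (LT) satisfies
$$\mu-1\le 2\Pi/L\le\mu+3+14\kappa|E| .$$
For large graphs, this estimates $\mu$, and hence the maximum cut, within $\gamma|E|$.

For (RPP) and (P), take $\rho>emT+mT^2+T$. The plan of Proposition 6.2 has $\sum y_t=D_T$. Any plan with a larger sum costs more than $T$ above it. So every plan within $\kappa T$ of the optimum has $\sum y_t=D_T$ and $X_t=y_t$, and the preceding argument applies. ∎

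**Proposition 6.4:** If the start-up cost may depend on the period, then (LT), (RPP) and (P) are NP-hard with all $h_t=0$. For this wider model, no polynomial algorithm has an error bound $\varphi(T)H$, for any function $\varphi$, unless P = NP.

**Proof:** Delete period $1$ from the instance above, begin with all machines off, and set the holding costs to zero. Put $Q(\tau)=(T-\tau)(T-\tau+1)/2$. Charge $Q(1)$ for a start-up in period $2$. For $\tau\ge2$, charge $e+Q(\tau)$ for a start-up in period $\tau+1$.

A plan for the new instance of (LT) extends to one for the old instance by setting $y_1=m$. For the extended plan,
$$\sum_tY_t=mT+Q(1)y_2+\sum_{\tau\ge2}Q(\tau)k_\tau .$$
The new cost therefore differs by a constant from $\Pi+\sum_{\tau\ge2}Q(\tau)k_\tau^-$. The added sum is non-negative. It vanishes for the plan of Proposition 6.2, because $Q(T)=0$.

An optimal plan thus determines $\mu$ within $3$. A sufficiently large $\rho$ transfers the result to (RPP) and (P), as before. ∎

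## 7. Conclusions

For identical machines with constant start-up and running costs, the error allowance of Bitran and Matsuo has the right order for polynomial computation. An error of order $HT$ removes the pseudopolynomial dependence on $m$. Unless P = NP, a sufficiently small constant multiple of $HT$ does not, so there is no polynomial scheme with error $\varepsilon HT$ for every $\varepsilon>0$.

The running time has high degree, and we make no claim that the algorithm is practical. We have not determined the best constant between $\kappa$ and $1/4$. Backorders, storage limits and time-varying machine availability are not covered by the algorithm.
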